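# Local Oracle Inequalities for Nonstationary Spatial Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian adaptive thin-plate spline (BATS) of Yue and Speckman is meant to smooth each part of a surface by the amount suited to that part. We determine a setting in which it does so. Assume a fully observed square lattice, sub-Gaussian errors, a fixed error precision that does not understate the noise, and a log-variance field whose precision stays in a fixed compact subset of $(0,\infty)$. Then on every square window the posterior squared error is at most a power of $\log n$ times a free-knot oracle risk for the doubled window. The surface elsewhere need only be polynomially bounded. Under a local self-similarity condition, the posterior variances in a window also bound the actual error there, up to logarithms. With the original heavy-tailed hyperprior on the precision of the log-variance field, the oracle inequality fails by a power of $n$ along a sequence of bounded surfaces.

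**Key Words:** Gaussian free field; Intrinsic autoregression; Posterior contraction; Spatial adaptation; Thin-plate spline.

## 1. INTRODUCTION

A spatial surface may be rough in one region and nearly flat in another. A smoother with one tuning parameter must compromise between them, so that a mountain range degrades the map of a distant plain. Spatially varying penalties were introduced to remove this effect (Ruppert and Carroll 2000; Lang, Fronk, and Fahrmeir 2002; Baladandayuthapani, Mallick, and Carroll 2005).

We observe

$$y_x=f_x+\varepsilon_x,\qquad x\in V=\{1,\dots,m\}^2,\qquad n=m^2. \tag{1.1}$$

The BATS model of Yue and Speckman (2010) gives the surface a second-order intrinsic Gaussian Markov random field (GMRF) prior with a separate variance at each site. The log variances follow a first-order intrinsic GMRF with precision $\eta$. Yue and Speckman gave conditions for a proper posterior. Their rainfall analysis suggested that both the fit and its standard errors respond to local features.

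Is the accuracy of BATS in a region governed by the surface near that region alone? A global convergence rate cannot tell us, because the roughest part of the surface dominates it. Nor is the answer evident from the model, since the log variances are strongly correlated across the whole lattice. We show that the answer is yes, up to logarithmic factors, when $\eta$ stays bounded away from zero and infinity and the error precision is fixed. It is no under the hyperprior on $\eta$ originally proposed.

The closest earlier work is that of Ročková and Rousseau (2024). In one dimension they obtained locally adaptive rates for spike-and-slab, tree, and partition priors. Their supremum loss is stronger than our loss on windows, and their logarithmic factors are much smaller. They also proved that several hierarchical Gaussian priors are not locally adaptive, even in squared error over the smoother half of the domain. Theorem 1 shows that a two-layer GMRF escapes this obstruction on all windows at once.

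Agapiou and Wang (2024) and Pyeon, Lim, and Jeong (2026) treated inhomogeneous functions through rates for the whole surface, using Laplace and triangulation priors. Bach and Klein (2021) gave rates for Bayesian penalized splines. Kim and Huo (2014) studied cross-validation for piecewise constant penalties. Mascaretti and Kowal (2026) proved propriety and conditional shrinkage results for graph-dependent log variances. We know of no earlier local rate for a posterior whose smoothing parameters form a random field.

Our method is a local form of the testing argument of Ghosal, Ghosh, and van der Vaart (2000). A deterministic shift of the log variances creates a sparse grid of knots, which screens a window from the remaining data. A second shift switches off the variance inside the window. Shifts of this kind are cheap in two dimensions, a fact familiar from statistical mechanics (Pfister 1981). Screening has an analogous role in local laws for Coulomb gases (Armstrong and Serfaty 2021), and our choice of a ring along which to cut follows the hole-filling idea of Widman (1971).

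Section 2 states the theorems. Sections 3 and 4 study the marginal likelihood and the posterior of the variance field. Section 5 derives local rates, and Section 6 lists open questions. The theorems are proved in the Appendix.

## 2. LOCAL ADAPTATION ON A LATTICE

### 2.1 THE MODEL AND TWO HYPERPRIORS

Let $L$ be the graph Laplacian of the four-neighbor lattice, $(Lz)_x=\sum_{w\sim x}(z_x-z_w)$. Put $o=(1,1)$ and $V_0=V\setminus\{o\}$. The interior and boundary differences of Yue and Speckman are the rows of $-L$, with the row of $o$ deleted. Their model is

$$y\mid z,\tau\sim N(z,\tau^{-1}I),\qquad (Lz)_x\mid\delta,\gamma\overset{\rm ind}{\sim}N(0,\delta^{-1}e^{-\gamma_x}),\quad x\in V_0,$$

$$[\gamma\mid\eta]\propto\eta^{(n-2)/2}\exp(-\eta\gamma'M\gamma/2)\,I(\mathbf 1'\gamma=0),$$

with a flat prior on the mean of $z$. We take $M$ to be the graph Laplacian of $V_0$, following their description of a four-neighbor structure with constant null space. The smoothing parameter $\xi_1=\delta/\tau$ has their Pareto density $c_0/(c_0+\xi_1)^2$. We compare two ways of completing the prior.

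**Prior B (bounded).** The value of $\tau$ is fixed. The precision $\eta$ is independent of $\xi_1$ and has any distribution on a fixed interval $[\eta_-,\eta_+]\subset(0,\infty)$. A point mass is allowed.

**Prior U (unbounded).** Here $\eta=\delta\xi_2$, where $\xi_2$ has an independent inverse gamma or Pareto prior with fixed parameters. Either $\tau$ is fixed or $[\tau]\propto1/\tau$. The latter is the original specification.

Write $\ell=\log n$, $\hat z=\mathrm E(z\mid y)$, and $\|v\|_X^2=\sum_{x\in X}v_x^2$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the fixed hyperparameters other than $\tau$, and $n$ exceeds such a constant.

### 2.2 A LOCAL ORACLE INEQUALITY

Distances between sites are in the maximum norm. A *window* is a set $W_R=\{x\in V:|x-x_0|\le R\}$ with $x_0\in V$ and $R\in\{1,\dots,m\}$. The sets $W_{2R}$, $W_{R/2}$, and so on have the same center.

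Call $x$ a *knot* of $g\in\mathbb R^V$ if $(Lg)_x\ne0$. An affine function has no knots at interior sites. Define

$$a_k(W)=\min\{\tau\|f-g\|_W^2:\ g\text{ has at most }k\text{ knots in }W\},$$

$$K(W)=1+\min_{k\ge0}\{a_k(W)+k\}.$$

Thus $K(W)$ is the best balance of squared bias and number of knots available to an oracle who knows $f$. It depends only on the values of $f$ in $W$.

We assume that the errors are independent and that

$$\mathrm E e^{t\varepsilon_x}\le e^{t^2/(2\tau)}\quad(t\in\mathbb R),\qquad \sqrt\tau\,\|f\|_\infty\le n. \tag{2.1}$$

**Theorem 1.** *Assume Prior B and (2.1). With probability at least $1-n^{-10}$, every window satisfies*

$$\tau\,\mathrm E\big(\|z-f\|_{W_R}^2\mid y\big)\le C\ell^{24}K(W_{2R}). \tag{2.2}$$

*The same bound holds for the frequentist risk $\tau\,\mathrm E\|\hat z-f\|_{W_R}^2$.*

Section 5 shows that this gives the minimax rate, up to logarithms, on any fixed interior region where the surface has Hölder smoothness at most two.

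For bounded $f$ and Gaussian errors of fixed unknown variance $\sigma^2$, one may plug in an estimate of $\tau$. The mean squared difference of $y$ over at least $n/3$ disjoint pairs of neighbors lies between $\sigma^2$ and a constant, with probability tending to one. Round it up to a power of two and use it as $\tau^{-1}$. A union bound over the finitely many possible values gives (2.2) with probability tending to one.

### 2.3 POSTERIOR VARIANCES

Let $v(W)=\tau\sum_{x\in W}\mathrm{Var}(z_x\mid y)$. Theorem 1 bounds $v(W_R)$ from above. For error bars one also needs a lower bound, and we obtain it under a local version of self-similarity (Giné and Nickl 2010; Szabó, van der Vaart, and van Zanten 2015). Fix $\rho,\alpha>0$. Call $W_R$ *regular* if, with $K=K(W_{2R})$,

$$a_k(W_{R/2})\ge\rho K(K/k)^\alpha\qquad\text{for }1\le k\le\rho K. \tag{2.3}$$

**Theorem 2.** *Assume Prior B and (2.1). With probability at least $1-n^{-10}$, every regular window satisfies*

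$$c\,\ell^{-18-26/\alpha}K(W_{2R})\le v(W_R)+1\le C\ell^{24}K(W_{2R})$$

*and*

$$\tau\|\hat z-f\|_{W_R}^2\le C\ell^{42+26/\alpha}\{v(W_R)+1\}.$$

*The constants may depend on $\rho$ and $\alpha$.*

### 2.4 HYPERPRIORS AND THE LOSS OF LOCAL ADAPTATION

**Theorem 3.** *Assume standard normal errors and Prior U, with $\tau=1$ or $[\tau]\propto1/\tau$. There are uniformly bounded surfaces $f=f^{(n)}$ and windows with $R=\lfloor n^{1/20}\rfloor$ such that $K(W_{2R})\le CR^{2/3}$, computed at $\tau=1$, while*

$$\Pr\big(\|\hat z-f\|_{W_R}^2\ge R^2/9\big)\to1.$$

On these windows the mean squared error stays bounded away from zero under Prior U. Under Prior B with $\tau=1$ it is $O(\ell^{24}n^{-1/15})$. The surface is a small bump on a stationary background. The background drives $\eta$ so high that the variance field can no longer respond to the bump.

## 3. THE MARGINAL LIKELIHOOD

### 3.1 SMOOTHERS WITH FREE KNOTS

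Except in the proof of Theorem 3, we rescale so that $\tau=1$. Put $\phi=-\gamma-\log\delta$, so that $\mu=e^\phi$ is the variance field. For $X\subset V$, let $v_X$ denote the vector $v$ set to zero outside $X$.

Let $\mu\ge0$ be any field, with $\mu_o=0$, and let $S\subset V$. Let $U_S$ be the space of vectors vanishing on $S\cup\{o\}$. Let $A_{\mu,S}$ be the principal submatrix of $L^2+\mathrm{diag}(\mu)$ on $V_0\setminus S$, and let $G_{\mu,S}$ be its inverse, padded with zeros. Set $H_{\mu,S}=I-LG_{\mu,S}L$. Then

$$\begin{aligned}y'(I-H_{\mu,S})y&=\max_{u\in U_S}\Big\{2y'Lu-\|Lu\|^2-\sum_x\mu_xu_x^2\Big\}\\&=\min_z\Big\{\|y-z\|^2+\sum_{x\in V_0\setminus S}(Lz)_x^2/\mu_x\Big\},\end{aligned}\tag{3.1}$$

where $0/0=0$ and the minimizer is $H_{\mu,S}y$. So $H_{\mu,S}$ is the adaptive smoother with unpenalized knots at $S$. It increases with $\mu$ and $S$ and lies between $P_S=H_{0,S}$ and $I$. Here $P_S$ is the orthogonal projection onto $(LU_S)^\perp$, of rank at most $|S|+1$.

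We omit $S$ when it is empty. Given $\phi$ and $y$, the law of $z$ is $N(H_\mu y,H_\mu)$. The marginal likelihood of $\phi$ is proportional to $e^{-J(\mu,y)/2}$, where

$$J_S(\mu,y)=\log\det A_{\mu,S}+y'(I-H_{\mu,S})y.$$

Let $\lambda_i$ be the eigenvalues of the form $\sum\mu_xu_x^2$ relative to $\|Lu\|^2$ on $U_S$. The nonzero eigenvalues of $H_{\mu,S}-P_S$ are the nonzero numbers $\lambda_i/(1+\lambda_i)$. Define

$$D_S(\mu)=\sum_i\log(1+\lambda_i),\qquad\Gamma_S(\mu,y)=y'(H_{\mu,S}-P_S)y,$$

$$\Psi_S(\mu,y)=D_S(\mu)-\Gamma_S(\mu,y)=J_S(\mu,y)-J_S(0,y).$$

Both $D_S$ and $\Gamma_S$ increase with $\mu$, and $D_S$ is subadditive.

If $u_o=0$, summing along a path gives $u_x^2\le2m\,u'Lu$. Hence

$$\|u\|\le n^2\|Lu\|,\qquad\|G_{\mu,S}\|\le n^4,\qquad D_S(\mu)\le n^4\textstyle\sum_x\mu_x. \tag{3.2}$$

### 3.2 COUNTING DEGREES OF FREEDOM

Let $\|\nabla u\|_X^2$ and $\|\nabla^2u\|_X^2$ be the sums of squared first and second differences, including mixed ones, whose stencils lie in $X$. Write $L=L_1+L_2$ with $L_i=\nabla_i'\nabla_i$. The boundary terms of Yue and Speckman give the exact identity

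$$\|Lu\|^2=\|L_1u\|^2+\|L_2u\|^2+2\|\nabla_1\nabla_2u\|^2\ \ge\ \|\nabla^2u\|_V^2. \tag{3.3}$$

**Fact 1.** *Let $X$ be a lattice rectangle with between $\max(2,r/2)$ and $3r$ sites on each side. If $u$ vanishes at its corners, then $\max_Xu^2+\|\nabla u\|_X^2\le Cr^2\|\nabla^2u\|_X^2$.*

*Proof:* Put $b=\|\nabla^2u\|_X$. Choose an affine $h$ so that $v=u-h$, $\nabla_1v$, and $\nabla_2v$ have mean zero on $X$. The Poincaré inequality gives $\|\nabla v\|_X\le Crb$ and $\|v\|_X\le Cr^2b$. A sequence is bounded by its mean absolute value plus its total variation. Applying this in each coordinate gives

$$\max_X|v|\le C(r^{-1}\|v\|_X+\|\nabla v\|_X+rb)\le Crb.$$

Thus $|h|\le Crb$ at the corners. It follows that $|h|\le Crb$ on $X$ and that the slopes of $h$ are at most $Cb$. □

The next construction follows Birman and Solomyak (1967). Consider the dyadic subsquares $Q$ of $(0,m]^2$ with side $r_Q\ge4$. Call $Q$ *heavy* if $r_Q^2\sum_{x\in Q}\mu_x>1$, and *light* otherwise. The parent of a heavy square is heavy. Let $N(\mu)$ be one plus the number of heavy squares.

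**Fact 2.**

(a) *For $t\ge1$, $N(t\mu)\le C\sqrt t\,N(\mu)$.*

(b) *There is a set $T(\mu)$ of at most $CN(\mu)$ sites such that $\sum\mu_xu_x^2\le C\|Lu\|^2$ on $U_{T(\mu)}$.*

(c) *We have*

$$cN(\mu)/\ell-C(|S|+1)\le\sum_i\frac{\lambda_i}{1+\lambda_i}\le D_S(\mu).$$

*If $\mu\le n^{C_0}$, then also $D_S(\mu)\le C\ell N(\mu)$, with $C$ depending on $C_0$.*

*Proof:* There are at most $4N(\mu)$ maximal light squares. Each has at most $\min(4^j,t4^{-j})$ descendants at depth $j$ that are heavy for $t\mu$. Summing over $j$ proves (a).

For (b), take the corner sites of the maximal light squares and all sites of heavy squares of the smallest size. Apply Fact 1 and (3.3).

For (c), some level contains at least $c(N(\mu)-1)/\ell$ heavy squares, of side $r$ say. A fixed fraction of them are more than $10r$ apart. For each of these take a smooth product cutoff $u$ that equals one on the square and vanishes beyond distance $r/2$. The square either touches a given side of the lattice or is at distance at least $r$ from it. So the normal differences of $u$ vanish at the boundary, and $\|Lu\|\le C/r$. On the span of these cutoffs, $\sum\mu_xu_x^2\ge c\|Lu\|^2$. Intersecting with $U_S$ loses at most $|S|+1$ dimensions, which proves the lower bound.

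By (a) and (b) applied to $4^j\mu$, at most $C2^jN(\mu)$ eigenvalues exceed $C4^{-j}$, for each $j\ge0$. None exceeds $n^{C_0+4}$. Summation gives the upper bound. □

### 3.3 THE EFFECT OF NOISE

For $0\preceq F\prec I$ and $X\subset V$,

$$\mathrm E\exp(\varepsilon_X'F\varepsilon_X/2)\le\det(I-F)^{-1/2}. \tag{3.4}$$

To see this, write the left side as $\mathrm E\exp(\zeta'F^{1/2}\varepsilon_X)$ with $\zeta$ standard normal, and integrate $\varepsilon$ first (Hsu, Kakade, and Zhang 2012).

For a lattice rectangle $X$, let $\mathcal A_X$ be the event that

$$\varepsilon_X'H_{\mu,S}\,\varepsilon_X\le C\ell\{N(\mu)+|S|\}\qquad\text{for all }\mu,S. \tag{3.5}$$

Let $\mathcal A$ be the intersection of all these events with $\{\|\varepsilon\|\le n\}$.

**Fact 3.** *For a suitable constant in (3.5), $\Pr(\mathcal A)\ge1-n^{-11}$.*

*Proof:* Apply (3.4) with $F=P_T/2$ and take a union bound. With the required probability, $\|P_T\varepsilon_X\|^2\le C\ell(|T|+1)$ for all sets $T$ and rectangles $X$. Taking $T=X=V$ gives $\|\varepsilon\|\le n$.

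Let $T_j=S\cup T(\mu)\cup\dots\cup T(4^j\mu)$, so that $|T_j|\le|S|+C2^jN(\mu)$. If $v=Lu$ with $u\in U_{T_j}$, then (3.1) gives $v'H_{\mu,S}v\le\sum\mu_xu_x^2\le C4^{-j}\|v\|^2$. Decomposing along the nested projections $P_{T_j}$ yields

$$\|H_{\mu,S}^{1/2}\varepsilon_X\|\le\|P_{T_0}\varepsilon_X\|+C\sum_{j\ge0}2^{-j}\|P_{T_{j+1}}\varepsilon_X\|\le C\sqrt{\ell\{N(\mu)+|S|\}}.\qquad\square$$

The next fact says that a complex variance field has a small expected Bayes factor when the data are mostly noise.

**Fact 4.** *For fixed $\mu\le n^{C_0}$, $S$, $X$, and $e\in\mathbb R^V$,*

$$\mathrm E\big[I(\mathcal A_X)\exp\{-\Psi_S(\mu,\varepsilon_X+e)/2\}\big]\le\exp\{-c\ell^{-3}N(\mu)+C(|S|+1)+C\ell^4\|e\|^2\}.$$

*Proof:* For $0<s<1$, on $\mathcal A_X$,

$$\begin{aligned}\Gamma_S(\mu,\varepsilon_X+e)&\le(1+s)\Gamma_S(\mu,\varepsilon_X)+2\|e\|^2/s\\&\le(1-s)\Gamma_S(\mu,\varepsilon_X)+Cs\ell\{N(\mu)+|S|\}+2\|e\|^2/s.\end{aligned}$$

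By (3.4),

$$\mathrm E\exp\{-\tfrac12D_S(\mu)+\tfrac12(1-s)\Gamma_S(\mu,\varepsilon_X)\}\le\prod_i(1+s\lambda_i)^{-1/2}=\exp\{-\tfrac12D_S(s\mu)\}.$$

Fact 2 gives $D_S(s\mu)\ge c\sqrt s\,N(\mu)/\ell-C(|S|+1)$. Take $s$ to be a small constant times $\ell^{-4}$. □

### 3.4 SCREENING BY A GRID OF KNOTS

**Fact 5.** *Given $C_0$, there is $C_*$ with the following property. For each window $W_R$ and integer $d$ with $2C_*\ell\le d\le R$, there is a nonempty $S_0\subset W_{2R}$ with $|S_0|\le C(R\ell/d)^2$ such that (a) and (b) below hold for every $S\supset S_0$.*

*Let $\mu,\mu^*,\nu\le n^{C_0}$ and $\|y\|,\|y^*\|\le n^2$. Let $E$ and $Z$ be sets at distance at least $d$, one of them contained in $W_{2R-d}$. Suppose that $\mu=\mu^*$ and $Ly=Ly^*$ outside $Z\cup S$. When $(\mu,y)$ is replaced by $(\mu^*,y^*)$:*

(a) *for $x\in E$, the entries of row $x$ of $G_{\mu,S}$ and the number $(G_{\mu,S}Ly)_x$ change by at most $n^{-3}$;*

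(b) *for $\nu$ supported on $E$, the increments $D_S(\mu+\nu)-D_S(\mu)$ and $\Gamma_S(\mu+\nu,y)-\Gamma_S(\mu,y)$ each change by at most one.*

*Proof:* Put $w=\lfloor d/(C_*\ell)\rfloor$. Draw horizontal and vertical lines in $W_{2R}$, including its sides, with gaps between $w$ and $2w$. Let $S_0$ be their crossings. By Fact 1 and (3.3),

$$w^{-2}\|v\|_{W_{2R}}+w^{-1}\|\nabla v\|_{W_{2R}}\le C\|Lv\|,\qquad v\in U_S. \tag{3.6}$$

We use the exponential weights of Combes and Thomas (1973). Fix $x\in W_{2R-d}$. Choose a product cutoff $\chi$ with $\chi_x=1$, vanishing at distance $d$ or more from $x$, and satisfying $|\nabla\chi|\le C/d$ and $|L\chi|\le C/d^2$. In a direction in which the lattice ends before distance $d$, the corresponding factor is kept equal to one. Put $\theta=(ad/w)(1-\chi)$ for a small absolute constant $a$. Then

$$(e^{\mp\theta}Le^{\pm\theta}v-Lv)_p=-\sum_{q\sim p}\big(e^{\pm(\theta_q-\theta_p)}-1\big)\{(v_q-v_p)+v_p\}.$$

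Only edges inside $W_{2R}$ contribute. The coefficients are $O(a/w)$, and their sum over $q$ is $O(a/w^2)$. By (3.6) this vector has norm at most $\|Lv\|/8$ when $a$ is small.

Let $u$ be column $x$ of $G_{\mu,S}$, and put $v=e^\theta u$. Testing the equation for $u$ against $e^\theta v$ gives

$$\tfrac12\|Lv\|^2\le\langle Le^{-\theta}v,Le^\theta v\rangle\le u_x\le n^4.$$

By (3.2), $|G_{\mu,S}(x,p)|\le2n^{4-aC_*}$ whenever $|p-x|\ge d$. This holds for every $\mu\ge0$. By symmetry it bounds all entries indexed by $E\times Z$.

The identity $G_{\mu,S}-G_{\mu^*,S}=G_{\mu,S}\,\mathrm{diag}(\mu^*-\mu)\,G_{\mu^*,S}$ now gives (a), with any prescribed negative power of $n$ if $C_*$ is large. For (b), integrate

$$\partial D_S/\partial\mu_x=G_{\mu,S}(x,x),\qquad\partial\Gamma_S/\partial\mu_x=(G_{\mu,S}Ly)_x^2$$

along $\mu+t\nu$, $0\le t\le1$. □

## 4. THE POSTERIOR OF THE VARIANCE FIELD

In this section Prior B is in force and $\|y\|\le n^2$. Given $\eta$, the prior density of $\phi$ is proportional to

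$$\exp(-\eta\phi'M\phi/2)\,e^{\bar\phi}(1+c_0e^{\bar\phi})^{-2}, \tag{4.1}$$

where $\bar\phi$ is the average over $V_0$. Let $\pi$ be the density after mixing over $\eta$.

We use two standard results. First, effective resistances in a square grid are $O(\ell)$ (see Lyons and Peres 2016, chap. 2), and deleting a corner changes them by at most a constant factor. Hence

$$\mathrm{Var}(\gamma_x\mid\eta)\le C\ell/\eta. \tag{4.2}$$

Second, if probability densities satisfy $p_1(a\wedge b)p_2(a\vee b)\ge p_1(a)p_2(b)$ for all $a,b$, then $p_2$ stochastically dominates $p_1$. This is the continuous Holley inequality (Karlin and Rinott 1980).

**Fact 6.** *There is $C_0$ such that $\Omega=\{\|\phi\|_\infty\le C_0\ell\}$ satisfies $\Pi(\Omega^c\mid y)\le n^{-10}$, where $\Pi(\cdot\mid y)$ is the posterior.*

*Proof:* Condition on $\eta$. Let $q\propto\exp(-\eta\phi'M\phi/2+\Phi)$, where $\Phi=\bar\phi-J/2$. This is integrable, because $e^{-J/2}$ is bounded and is at most $e^{-(n-1)\bar\phi/2}$. With $u=G_\mu Ly$,

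$$\frac{\partial\Phi}{\partial\phi_x}=\frac1{n-1}+\frac{\mu_x}2\{u_x^2-G_\mu(x,x)\}.$$

Here $|\mu_xu_x|=|(LH_\mu y)_x|\le8n^2$ and $(20+\mu_x)^{-1}\le G_\mu(x,x)\le n^4$. So the derivative is at most $-1/(2n-2)$ when $\phi_x\ge6\ell$, and at least $1/(2n-2)$ when $\phi_x\le-6\ell$. Since $\phi'M\phi$ is submodular, Holley's inequality places $q$ stochastically between $q_-$ and $q_+$, where

$$q_\pm\propto\exp(-\eta\phi'M\phi/2\mp\bar\phi/2)\,I(\pm\phi_x\ge6\ell\text{ for all }x).$$

Under $q_+$, the variable $\min\phi-6\ell$ is exponential with mean two. The centered field $\psi=\phi-\bar\phi$ has the Gaussian law of $\gamma$ tilted by $e^{\min\psi/2}\le1$. By (4.2) this tilt has Gaussian mean at least $n^{-C}$. Gaussian tail bounds give $q_+(\max\phi>t\ell)\le n^{-ct}$ for $t\ge C$. The density $q_-$ is handled symmetrically.

Finally, the posterior is $q$ tilted by $(1+c_0e^{\bar\phi})^{-2}\le1$. By the bounds just proved, this tilt has $q$-mean at least $n^{-C}$. Taking $t$ large completes the proof. □

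Put $t_0=(C_0+10)\ell$ and $\Delta_S(\mu)=y'(H_{\mu,S}-H_\mu)y$.

**Fact 7.** *For nonempty $S$, a function $\chi:V\to[0,1]$, and a set $\mathcal B\subset\Omega$ of positive measure,*

$$\Pi(\mathcal B\mid y)\le e^{C\ell^2(|S|+\|L\chi\|_1)}\,\frac{\int_{\mathcal B}\exp\{-\frac12\Psi_S(\mu,y)-\frac12\Delta_S(\mu)\}\,\pi(\phi)\,d\phi}{\int_{\mathcal B}\exp\{-\frac12\Psi_S(\mu e^{-t_0\chi},y)\}\,\pi(\phi)\,d\phi}.$$

*Proof:* Let $h=-t_0\chi+2t_0\mathbf 1_S$ on $V_0$. For $\phi\in\Omega$, translation by $h$ changes $\phi'M\phi$ by at most

$$\|2\phi+h\|_\infty\|Mh\|_1\le C\ell^2(|S|+\|L\chi\|_1).$$

It changes the logarithm of the other factors in (4.1) by at most $2t_0$.

For both $\mu$ and $\mu e^h$, the Schur complement of the block indexed by $V_0\setminus S$ has eigenvalues in $[n^{-4},n^C]$. Removing $S$ therefore changes the log determinant by at most $C\ell|S|$. Also $\mu e^h\ge n^{10}$ on $S\cap V_0$. Inserting $z=H_{\mu e^h,S}\,y$ in (3.1) then shows that $\Delta_S(\mu e^h)\le1$. Hence

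$$J(\mu,y)\ge J_S(\mu,y)+\Delta_S(\mu)-C\ell|S|,\qquad J(\mu e^h,y)\le J_S(\mu e^{-t_0\chi},y)+C\ell|S|.$$

Bound the normalizing integral of the posterior below by the integral over $\mathcal B+h$, and cancel $J_S(0,y)$. □

Take $\chi=0$ and recall that $0\preceq H_{\mu,S}-H_\mu\preceq I$. For each nonempty $S$, outside a subset of $\Omega$ of posterior probability at most $n^{-10}$,

$$\|H_{\mu,S}y-H_\mu y\|^2\le\Delta_S(\mu)\le C\ell^2|S|. \tag{4.3}$$

## 5. APPLICATION TO SURFACES OF VARYING SMOOTHNESS

**Fact 8.** *Let $h\in\mathbb R^V$, let $\nu\ge0$ be supported on $W$, and put $\beta=\sum_{x\in W\cap V_0}(Lh)_x^2/\nu_x$. Some $g$ with at most $CN(\nu)$ knots in $W$ satisfies $\|g-h\|^2\le C\beta$.*

*Proof:* By Fact 2(b) and the Cauchy–Schwarz inequality, the functional $Lu\mapsto\sum_W(Lh)_xu_x$ on $LU_{T(\nu)}$ has norm at most $C\sqrt\beta$. Represent it by a vector $v$ of the same norm. Then $Lv=(Lh)_W$ outside $T(\nu)\cup\{o\}$. Take $g=h-v$. □

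Let $W=W_{2R}$, $b=\sum_W|(Lh)_x|$, and $\nu=t|Lh|$ on $W\cap V_0$. Only $O(\ell)$ dyadic squares of side at least $R$ meet $W$. At a side $r<R$ there are at most $\min(CR^2/r^2,r^2tb)$ heavy squares. So $N(\nu)\le C(\ell+R\sqrt{tb})$, while $\beta\le b/t$. Optimizing over $t$ gives, for every $h$,

$$K(W_{2R})\le C\Big\{\ell+\|f-h\|_{W_{2R}}^2+\Big(R\sum_{x\in W_{2R}}|(Lh)_x|\Big)^{2/3}\Big\}. \tag{5.1}$$

**Corollary 1.** *Assume the conditions of Theorem 1 with $\tau=1$. Suppose that $W_{3R}$ is not cut off by the boundary and that $f_x=F(x/m)$ there, where $F$ is $s$-Hölder on the corresponding square and $0<s\le2$. Then*

$$|W_R|^{-1}\,\mathrm E\|\hat z-f\|_{W_R}^2\le C\ell^{25}\big(n^{-s/(s+1)}+R^{-2}\big),$$

*with $C$ depending also on $s$ and the Hölder norm.*

*Proof:* Put $r=n^{s/(2s+2)}$, so that $(r/m)^s=1/r$. If $r\le R/2$, let $h$ come from smoothing $F$ with a smooth symmetric kernel of radius $r/m$. Then $|f-h|\le C/r$ and $|Lh|\le C/r^3$ on $W_{2R}$, and (5.1) gives $K(W_{2R})\le C(\ell+R^2/r^2)$. If $r>R/2$, an affine Taylor approximation gives $K(W_{2R})\le C$. □

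The rate $n^{-s/(s+1)}$ is minimax in two dimensions (Stone 1982). Jumps or arbitrary oscillations outside $W_{3R}$ do not affect the bound.

There is also a statement about individual sites. Let $r(x)$ be the largest integer $r$ such that the full square of radius $r$ about $x$ lies in $V$ and $f$ is within $1/r$ of an affine function on it. Put $r(x)=1$ if there is none. This is an ideal local bandwidth in the sense of Goldenshluger and Nemirovski (1997), and $r(x)^{-2}$ is the associated risk.

**Corollary 2.** *Under the conditions of Theorem 1 with $\tau=1$,*

$$n^{-1}\sum_x r(x)^2\,\mathrm E(\hat z_x-f_x)^2\le C\ell^{25}.$$

*In particular, $\mathrm E(\hat z_x-f_x)^2\le C\ell^{26}r(x)^{-2}$ at all but a fraction $1/\ell$ of the sites.*

*Proof:* Consider the sites with $2^j\le r(x)<2^{j+1}$, and put $R=\max(1,2^{j-2})$. They are covered by at most $Cn/R^2$ windows $W_R$ centered at such sites. Each has $K(W_{2R})\le C$. Apply Theorem 1 and sum over $j$. □

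For an example of a regular window, let $R\asymp m$ and let $F$ be $C^2$ with nonvanishing Laplacian near the square corresponding to $W_{2R}$, assumed interior. Then (5.1) gives $K\le Cn^{1/3}$. For $1\le k\le cn$, place at least $2k$ disjoint squares of side $r\asymp m/\sqrt k$ in $W_{R/2}$. If $g$ has at most $k$ knots there, then $k$ of the squares contain none. A smooth nonnegative bump $u$ of height one inside such a square has $|(f-g)'Lu|=|u'Lf|\ge cr^2/n$ and $\|Lu\|\le C/r$. Thus $a_k(W_{R/2})\ge ckr^6/n^2\ge cn/k^2$, and (2.3) holds with $\alpha=2$.

## 6. SUMMARY AND FUTURE WORK

When $\eta$ is confined to a compact subset of $(0,\infty)$, the error of BATS on a window is controlled by the surface near that window. Under the original hyperprior, distant data can act through $\eta$ and erase a clearly detectable feature. This argues for fixing $\eta$ or truncating its prior.

The results are asymptotic, and the powers of $\log n$ are too large to calibrate intervals in practice. We have not proved a pointwise rate at every site. Theorems 1 and 2 do not cover missing observations or a prior on $\tau$. These extensions, and the correct logarithmic factors, remain open.

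## APPENDIX: PROOFS OF THE THEOREMS

### A.1 PROOF OF THEOREM 1

We work on $\mathcal A$, where $\|y\|\le n^2$. Given $\phi$,

$$\mathrm E(\|z-f\|_{W_R}^2\mid\phi,y)=\|H_\mu y-f\|_{W_R}^2+\mathrm{tr}_{W_R}H_\mu, \tag{A.1}$$

where $\mathrm{tr}_W$ sums the diagonal over $W$. This is always at most $Cn^4$. It therefore suffices to bound (A.1) outside a set of posterior probability $O(n^{-9})$. By Fact 6 we may assume $\phi\in\Omega$.

If $R<\ell^9$, take $S=W_{2R}$. Then $H_{\mu,S}y=y$ on $W_R$ and $P_S\varepsilon_{W_R}=\varepsilon_{W_R}$. By (3.5) and (4.3), the expression (A.1) is at most $C\ell^{20}$. From now on let $R\ge\ell^9$.

*Step 1: Knots and local data.* Write $K=K(W_{2R})$ and let $g$ attain it. Set

$$p=\lceil C_1\ell^7\rceil,\qquad d=\lfloor R/p\rfloor,\qquad X_i=W_{R+id}\quad(0\le i<p),$$

with $C_1$ chosen below. All $X_i$ lie in $W_{2R-d}$. Let $S$ consist of the grid $S_0$ of Fact 5 and the knots of $g$ in $W_{2R}$. This set is nonrandom, and $|S|\le C\ell^{16}K$.

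Put $\tilde y=(y-g)_{W_{2R}}$. Then $L\tilde y=Ly$ on $W_{2R-1}\setminus S$. Since $K\le n+1$, we have $\|\tilde y\|\le n^2$. By (3.5), every field $\nu$ satisfies

$$\tilde y'H_{\nu,S}\,\tilde y\le C\ell\{N(\nu)+|S|\}+2K. \tag{A.2}$$

Let $F_i=D_S(\mu_{X_i})$ and $k_0=C_2\ell^{22}K$. The main task is to show that $F_1\le k_0$ with high posterior probability.

*Step 2: A ring of low complexity.* Suppose $F_1>k_0$. The $F_i$ increase and are at most $n^2$. Put $\kappa=20\ell/p$. Among $i=3,9,15,\dots$ with $i+4<p$, some index satisfies $F_{i+4}\le(1+\kappa)F_{i-2}$. Let $Y=X_{i+4}\setminus X_{i-1}$. Fact 5(b), applied to $Y$ and $X_{i-2}$, gives

$$D_S(\mu_Y)\le F_{i+4}-F_{i-2}+1\le\kappa F_i+1.$$

Hence $\phi$ belongs to one of the nonrandom sets

$$\mathcal B=\{\phi\in\Omega:\ F_i\ge k,\ D_S(\mu_Y)\le3\kappa k\},\qquad k=2^jk_0\le n^2,\quad j\ge0.$$

There are fewer than $n$ of them. Fix one of positive measure.

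*Step 3: Splitting the likelihood.* Write $\mu=\mu^{\rm in}+\mu^{\rm gap}+\mu^{\rm out}$, with the parts supported on $X_i$, $X_{i+3}\setminus X_i$, and $V\setminus X_{i+3}$. Let $X=W_{R+(i+1)d+1}$. We apply Fact 5(b) three times, for $\phi\in\mathcal B$.

First consider adding $\mu^{\rm gap}$ to $\mu^{\rm in}+\mu^{\rm out}$. We may discard the field outside $Y$ and replace $y$ by $\tilde y$. So $\Gamma_S$ increases by at most $\Gamma_S(\mu_Y,\tilde y)+1$. Since $D_S$ increases, (A.2) and Fact 2(c) give

$$\Psi_S(\mu,y)-\Psi_S(\mu^{\rm in}+\mu^{\rm out},y)\ge-C'\ell^2\kappa k-C\ell^{18}K.$$

Here and below, primed constants do not depend on $C_1$ or $C_2$, and no constant in Steps 3 and 4 depends on $C_2$.

Next consider adding $\mu^{\rm in}$ to $\mu^{\rm out}$. We may discard $\mu^{\rm out}$ and replace $y$ by $\tilde y_X$. This gives

$$\Psi_S(\mu^{\rm in}+\mu^{\rm out},y)-\Psi_S(\mu^{\rm out},y)\ge\Psi_S(\mu^{\rm in},\tilde y_X)-2.$$

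Finally, the support of $L\varepsilon_X$ lies in $W_{2R-d}$, at distance at least $d$ from that of $\mu^{\rm out}$. Therefore

$$|\Psi_S(\mu^{\rm out},y)-\Psi_S(\mu^{\rm out},y-\varepsilon_X)|\le2.$$

*Step 4: Switching off the interior.* Let $\chi$ be a product of trapezoidal functions, equal to one on $X_i$ and zero outside $X_{i+3}$. We can arrange $\|L\chi\|_1\le CR/d\le C\ell^7$. Then $\mu e^{-t_0\chi}=\mu^{\rm out}+\nu$ with $0\le\nu\le\mu_Y+n^{-10}$. Monotonicity of $\Gamma_S$, subadditivity of $D_S$, and (3.2) give

$$\Psi_S(\mu e^{-t_0\chi},y)\le\Psi_S(\mu^{\rm out},y)+3\kappa k+1.$$

Insert this and Step 3 in Fact 7, dropping $\Delta_S\ge0$. On $\mathcal A$,

$$\Pi(\mathcal B\mid y)\le\exp(C'\ell^2\kappa k+C\ell^{18}K)\int\exp\{-\Psi_S(\mu^{\rm in},\tilde y_X)/2\}\,\omega(d\phi),$$

where $\omega$ is the probability measure on $\mathcal B$ with density proportional to

$$\exp\{-\Psi_S(\mu^{\rm out},y-\varepsilon_X)/2\}\,\pi(\phi).$$

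The measure $\omega$ depends only on the errors outside $X$. The integrand depends only on the errors inside $X$, since $\tilde y_X=\varepsilon_X+(f-g)_X$. We may therefore condition on the outside errors, bound $I(\mathcal A)$ by $I(\mathcal A_X)$, and apply Fact 4 under the integral. On $\mathcal B$, Fact 2(c) gives $N(\mu^{\rm in})\ge c'k/\ell$. Thus

$$\mathrm E\{I(\mathcal A)\,\Pi(\mathcal B\mid y)\}\le\exp(-c'\ell^{-4}k+C'\ell^2\kappa k+C\ell^{18}K).$$

Since $\kappa\le20/(C_1\ell^6)$, we can choose $C_1$ and then $C_2$ so that this is at most $\exp(-\ell^{18})$.

Apply Markov's inequality, and take a union bound over all windows and all sets $\mathcal B$. With probability at least $1-n^{-10}$, the event $\mathcal A$ holds and $\Pi(\phi\in\Omega,\ F_1>k_0\mid y)\le n^{-10}$ for every window.

*Step 5: Error and variance.* Let $\phi\in\Omega$ satisfy $F_1\le k_0$ and (4.3). Put $\nu=\mu_{X_1}$. Fact 2(c) gives

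$$N(\mu_{X_1})\le C\ell^{23}K. \tag{A.3}$$

Apply Fact 5(a) with $E=W_{R+1}$ and $Z=V\setminus X_1$. On $W_R$,

$$H_{\mu,S}y-g=\tilde y-LG_{\mu,S}Ly=H_{\nu,S}\tilde y+O(n^{-3}).$$

By (A.2) and (A.3), $\|H_{\nu,S}\tilde y\|^2\le\tilde y'H_{\nu,S}\tilde y\le C\ell^{24}K$. Combining this with (4.3) and $\|f-g\|_{W_R}^2\le K$ gives

$$\|H_\mu y-f\|_{W_R}^2\le C\ell^{24}K. \tag{A.4}$$

The same application of Fact 5(a) gives

$$\mathrm{tr}_{W_R}H_\mu\le\mathrm{tr}_{W_R}H_{\mu,S}\le\mathrm{tr}\,H_{\nu,S}+1\le|S|+F_1+2.$$

This proves (2.2).

On the exceptional event, the posterior loss is at most $2\|y\|^2+2\|f\|^2+n$, whose second moment is $O(n^6)$. The Cauchy–Schwarz and Jensen inequalities give the risk bound. □

### A.2 PROOF OF THEOREM 2

Work on the event constructed above, and write $K=K(W_{2R})$ and $v=v(W_R)$. We show that every window satisfies

$$a_k(W_{R/2})\le C\ell^{26}K\qquad\text{for }k=\lceil C\ell^{18}(v+1)\rceil. \tag{A.5}$$

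If $R<\ell^9$, every site of $W_{R/2}$ can be a knot and the left side is zero. Otherwise let $\nu=\mu_{W_{R/2}}$ with $\phi\in\Omega$.

By Fact 5(a) with $E=V\setminus W_{R-1}$ and $Z=W_{R/2}$, the diagonal of $H_{\nu,S_0}-P_{S_0}$ sums to at most one outside $W_R$. Also $H_{\nu,S_0}-H_\nu$ lies between $0$ and $I$ and has rank at most $|S_0|$. Hence, by Fact 2(c),

$$\mathrm{tr}_{W_R}H_\mu\ge\mathrm{tr}_{W_R}H_\nu\ge\mathrm{tr}(H_{\nu,S_0}-P_{S_0})-|S_0|-1\ge cN(\nu)/\ell-C\ell^{16}.$$

The left side has posterior mean at most $v$, so it is at most $2v$ with posterior probability at least one half. We can therefore choose $\phi\in\Omega$ with $N(\nu)\le C\ell^{17}(v+1)$ that also satisfies (A.3), (A.4), and (4.3) for every singleton $S$.

For this $\phi$ put $h=H_\mu y$ and $u=G_\mu Ly$. On $V_0$ we have $(Lh)_x=\mu_xu_x$ and $\Delta_{\{x\}}(\mu)=u_x^2/G_\mu(x,x)$. Since $G_\mu\preceq G_\nu$, the quantity $\beta$ of Fact 8 satisfies

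$$\beta=\sum_x\nu_xu_x^2\le C\ell^2\sum_x\nu_xG_\nu(x,x)\le C\ell^2D(\nu)\le C\ell^3N(\nu)\le C\ell^{26}K.$$

Fact 8 and (A.4) prove (A.5).

On a regular window, either $k>\rho K$ or (2.3) and (A.5) give $(K/k)^\alpha\le C\ell^{26}$. In both cases $K\le C\ell^{18+26/\alpha}(v+1)$. Theorem 1 supplies the remaining assertions. □

### A.3 PROOF OF THEOREM 3

Here $\mu=\delta^{-1}e^{-\gamma}$, with no rescaling.

*Step 1: Construction.* Fix a nonzero smooth function supported in $(-1/2,1/2)^2$. Dilate it to width $r$, center it at a site, and multiply by a constant to obtain $u$ with $\|Lu\|=1$. Call $\psi=Lu$ a *probe* of width $r$. All probes below are supported away from the boundary. They satisfy

$$\|u\|^2\asymp r^4,\qquad\|\psi\|_\infty\le C/r,\qquad\|L\psi\|_1\le C/r.$$

Under the prior, $\psi'z\mid\mu\sim N(0,\sum\mu_xu_x^2)$.

Let $\psi_0$ be a probe of width $R$ at the center of the lattice, and let $W_R$ have the same center. Draw $z^0$, with average zero, from the prior with constant variance field $\mu_0=n^{-5/4}$. Put

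$$f=z^0+R\psi_0.$$

We have $z_x^0=u'Lz^0$, where $u_o=0$ and $Lu=\mathbf 1_{\{x\}}-n^{-1}\mathbf 1$. The resistance bound gives $\|u\|_\infty\le C\ell$, so $\mathrm{Var}(z_x^0)\le Cn^{-1/4}\ell^2$. Hence $\|z^0\|_\infty\le n^{-1/9}$ with probability tending to one. In that case $f$ is bounded and $\|z^0\|_{W_{2R}}\le1$. It follows that $\psi_0'f\ge R-1$, and (5.1) with $h=R\psi_0$ gives $K(W_{2R})\le CR^{2/3}$.

Place $k\asymp n^{0.11}$ separated square blocks of side $\asymp m/\sqrt k$ in the interior of the lattice. In the central part of each put $p\asymp n^{0.14}$ separated probes of width $n^{3/8}$. Their variance under $\mu_0$ is $\sigma_0^2\asymp n^{1/4}$. Let $T_j(z)$ be the norm of the projection of $z$ on the probes of block $j$, divided by $\sigma_0\sqrt p$. Define

$$\mathcal Y=\{y:\ \|y\|^2\le2n,\ |T_j(y)-1|\le n^{-0.065}\text{ for all }j\}.$$

Let $Q_0$ and $Q_1$ be the laws of $z^0+\varepsilon$ and $f+\varepsilon$, averaged over $z^0$. Chi-squared concentration, together with $R/(\sigma_0\sqrt p)=O(n^{-0.145})$, gives $Q_1(\mathcal Y)\to1$.

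*Step 2: The model rarely produces a bump on such a background.* Let $\mathbb M$ be the joint measure of parameters and data under Prior U. We claim that

$$\mathbb M(\psi_0'z>R/2,\ y\in\mathcal Y)\le\exp(-cn^{0.11}). \tag{A.6}$$

Normalize the flat prior as Lebesgue measure along the unit constant vector. On $\mathcal Y$ this coordinate contributes a factor of at most $3\sqrt n$, so it suffices to consider the centered components.

Suppose first that $\tau$ has the improper prior. Given $\tau$, the centered $y$ has squared norm at most $2n$ with probability at most $(C\tau)^{(n-1)/2}$. So for a small constant $\tau_0$, the range $\tau<\tau_0$ contributes at most $e^{-cn}$. For $\tau>e^n$, both $\xi_1$ and $\xi_2$ exceed $\tau^{-1/4}$ except with probability $C\tau^{-1/4}$. When they do, $\delta\ge\tau^{3/4}$, $\eta\ge\tau^{1/2}$, and the conditional mean of $T_1(y)^2$ is at most $n^C\tau^{-3/4}$. This range also contributes at most $e^{-cn}$. The remaining range has $d\tau/\tau$ measure $O(n)$. In particular, the posterior is proper for almost every $y\in\mathcal Y$.

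Now fix $\tau\ge\tau_0$, $\delta$, and $\eta$. Except with probability $ke^{-p}$, all $T_j(y-z)$ are at most $C/\sigma_0$. Then $y\in\mathcal Y$ forces

$$|T_j(z)-1|\le2n^{-0.065}\qquad\text{for all }j. \tag{A.7}$$

*Case 1: $\eta\le n^{0.12}$.* Choose $\chi_j$ supported in block $j$, equal to one on its central part, with sum zero and $\chi_j'M\chi_j\le C$. These functions are $M$-orthogonal. Thus $\gamma=\gamma^\perp+\sum_j\zeta_j\chi_j$, where the $\zeta_j$ are independent normal variables of variance at least $c/\eta$, independent of $\gamma^\perp$.

Condition on $\gamma^\perp$ and on the standardized variables $(Lz)_x/\sqrt{\mu_x}$. Then $T_j(z)$ is a fixed multiple of $e^{-\zeta_j/2}$. So (A.7) has probability at most $(C\sqrt\eta\,n^{-0.065})^k\le e^{-k}$.

*Case 2: $\eta>n^{0.12}$.* By (4.2), $\|\gamma\|_\infty\le1$ except with probability $2n\exp(-cn^{0.12}/\ell)$. Condition on such a $\gamma$. If $\delta\ge n$, then $\psi_0'z$ has variance at most $Cn^{-0.8}$, so it exceeds $R/2$ with probability at most $\exp(-n^{0.8})$. If $\delta<n$, the $p$ independent probe coefficients in the first block have variance at least $cn^{1/4}\sigma_0^2$. Then (A.7) has probability at most $e^{-p}$.

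The two cases prove (A.6).

*Step 3: Passing to the posterior.* Suppose that $1/\tau$ and all ratios $\mu_x/\mu_0$ lie in $[1,1+1/n]$. The covariance of the centered data then lies between its value under $Q_0$ and $1+1/n$ times that value. So the conditional marginal density of $y$ is at least a constant times the density of $Q_0$.

These parameter values have prior mass at least $n^{-C}$. Indeed, it suffices to confine $\xi_1$, and $\tau$ if it is random, to intervals of relative length $c/n$, to take $\xi_2\ge n^3$, and to use (4.2). By (A.6),

$$\mathrm E_{Q_0}\{I(\mathcal Y)\,\Pi(\psi_0'z>R/2\mid y)\}\le n^C\exp(-cn^{0.11}).$$

This comparison of masses follows the approach to lower bounds of Castillo (2008).

The covariance of $Q_0$ dominates $I$, so $\mathrm E_{Q_0}(dQ_1/dQ_0)^2\le e^{R^2}\le\exp(n^{0.1})$. By the Cauchy–Schwarz inequality, the last display holds under $Q_1$ with a smaller $c$. We may therefore fix a realization of $z^0$ with $\|z^0\|_\infty\le n^{-1/9}$ for which, with probability tending to one, $y\in\mathcal Y$ and $\Pi(\psi_0'z>R/2\mid y)\le1/n$.

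Given $\mu$ and $\tau$, the posterior is symmetric about a mean of norm at most $\|y\|\le\sqrt{2n}$. The $\psi_0$ coordinate of that mean exceeds $R/2$ with posterior probability at most $2/n$. Hence $\psi_0'\hat z\le R/2+o(1)$. Since $\psi_0$ is a unit vector supported in $W_R$ and $\psi_0'f\ge R-1$, we conclude that $\|\hat z-f\|_{W_R}\ge R/3$. □
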